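# Worst-Case Length of Nondegenerate Runs of the Relaxed Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed cutting plane method of Wu, Fang, and Lin may add any constraint of a linear semi-infinite program that is violated by more than δ. We ask how far nondegeneracy protects the method against a poor choice of cuts. Fix the number n ≥ 3 of variables, and let the first linear program have a bounded feasible domain. If every cut raises the optimal value by at least γ, we show that the number of cuts is at most $\delta^{-(n+4+\ln n)/3}$ times a polynomial in $\log(1/(\delta\gamma))$. Conversely, on one fixed problem the cuts can be chosen so that their number is at least of order $\delta^{-(n+1)/3}$, with γ a power of δ. For runs with γ at least a sufficiently high fixed power of δ, the worst-case exponent is therefore $n/3+O(\log n)$. For unrestricted runs it is $n/2$.

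**Key Words:** Linear semi-infinite programming, relaxed cutting plane method, nondegeneracy, iteration complexity.

## 1 Introduction

A linear semi-infinite program has the form

$$(LSIP)\qquad \min\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a(t),x\rangle\ge g(t)\ \ \forall t\in T,\qquad x\ge0,$$

where $T$ is a compact metric space and $a:T\to R^n$, $g:T\to R$ are continuous. Replacing $T$ by $\{t_1,\dots,t_k\}$ gives a linear program $(LP_k)$, with an optimal solution $x^k$ and optimal value $v_k$.

The traditional cutting plane method (Refs. 1 and 2) takes for $t_{k+1}$ a point of greatest violation at $x^k$. Wu, Fang, and Lin (Ref. 3) accept any point at which the violation exceeds a tolerance δ. Their analysis starts from the fact that $v_{k+1}>v_k$ under dual nondegeneracy. It yields finite termination, but no count of the iterations.

The best published count known to us is $O(\delta^{-n})$. It comes from the packing argument of Mutapcic and Boyd (Ref. 4; see also Refs. 5 and 6), which makes no use of the objective. The classical bad example for the traditional method (Ref. 7, Example 3.3.1) gives a lower bound that is exponential in $n$ but logarithmic in $1/\delta$. Oustry and Cerulli (Ref. 8) obtain a rate $O(1/k)$ with inexact cuts, but they need a strongly convex objective and a fixed fraction of the greatest violation.

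One might expect nondegeneracy to be irrelevant to the worst case, since the increments $v_{k+1}-v_k$ can be minute. We show that it matters even when they are as small as an arbitrary fixed power of δ. For $n\ge3$, a bounded first program, and an adversarial choice of cuts, the exponents of $1/\delta$ are as follows, up to logarithmic factors.

| Runs | Lower bound | Upper bound |
|---|---|---|
| unrestricted | $n/2$ | $n/2$ |
| increments $\ge\delta^q$, with $q$ fixed and large | $(n+1)/3$ | $\min\{(n+4+\ln n)/3,\ \beta_n\}$ |

Here $\beta_n=\frac n2\left[1-(1-\frac2n)^n\right]<\frac n2$. The second row is the main result.

Section 2 relates the increments to the hypotheses of Ref. 3. Section 3 decomposes a run into nested blocks that lie near affine subspaces of decreasing dimension. The upper bounds follow in Section 4, slow runs are constructed in Section 5, and Section 6 lists what remains open.

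## 2 Relaxed Scheme and Nondegeneracy

For $0<\delta\le1/2$, the scheme of Ref. 3 can be stated as follows.

**Step 1:** Pick $t_1\in T$ and put $k=1$.

**Step 2:** Compute an optimal solution $x^k$ of $(LP_k)$.

**Step 3:** If some $t_{k+1}\in T$ satisfies $\langle a(t_{k+1}),x^k\rangle-g(t_{k+1})<-\delta$, add it, increase $k$, and return to Step 2. Otherwise stop.

Write $a_k=a(t_{k+1})$, and call $\ell_k(x)=\langle a_k,x\rangle-g(t_{k+1})$ the $k$th *cut*. Let $P_k$ be the feasible domain of $(LP_k)$. A *run of length $N$* consists of cuts $\ell_1,\dots,\ell_N$ and iterates $x^1,\dots,x^{N+1}$; the scheme need not stop there. Thus

$$\ell_k(x^k)<-\delta,\qquad \ell_i(x^k)\ge0\quad(i<k).$$

The run has *gain* $\gamma\in(0,1]$ if $v_{k+1}-v_k\ge\gamma$ for all $k\le N$.

We assume that $P_1$ is bounded and $c\ne0$, and we scale the problem so that, in the Euclidean norm,

$$\operatorname{diam}P_1\le1,\qquad |c|=1,\qquad |a(t)|\le1. \tag{1}$$

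Every cut vanishes somewhere on $P_1$, so $|\ell_k|\le1$ there. The constants implied by $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $n$.

Theorem 2.3 of Ref. 3 imposes the following conditions on each $(LP_k)$, for some $\bar\delta\in(0,1]$:

- (A1) The feasible domain is bounded.
- (A2) The dual program is nondegenerate.
- (A3) Every positive optimal dual variable is at least $\bar\delta$.
- (A4) Every variable with $x_j^k=0$ has reduced cost greater than $\bar\delta$.
- (A5) Restrict the constraint matrix to the rows with positive dual variables and the columns with $x_j^k>0$. It has a square submatrix, using all these columns, whose determinant exceeds $\bar\delta$ in absolute value.

**Theorem 2.1:** Under (1) and (A1)–(A5), we have $v_{k+1}-v_k\gtrsim\delta\bar\delta^2$.

**Proof:** Put $\omega=v_{k+1}-v_k$ and $u=x^{k+1}-x^k$. As in Theorem 2.2 of Ref. 3, ω is the sum of the slacks and coordinates of $x^{k+1}$, weighted by the dual variables and reduced costs of $(LP_k)$. All terms are nonnegative.

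By (A4), $|u_j|\le\omega/\bar\delta$ when $x_j^k=0$. By (A3), $|\langle a(t_i),u\rangle|\le\omega/\bar\delta$ for the rows in (A5). Cramer's rule gives $|u|\lesssim\omega/\bar\delta^2$. Finally, $|u|\ge\ell_k(x^{k+1})-\ell_k(x^k)>\delta$. □

The immediate bound $N\le1/\gamma$ is of little use when $\bar\delta$ is small, as happens when active constraints nearly coincide. Our bounds involve γ only through

$$\Lambda=\lceil\log_2(1/(\delta\gamma))\rceil+2 .$$

## 3 Decomposition of a Run

Fix a run with gain γ. In this section and the next, we translate $P_1$ so that it contains the origin.

By linear programming duality, for each $k$ there are multipliers $y_i^k\ge0$, $i<k$, at most $n$ of them positive, such that

$$y_i^k\ell_i(x^k)=0,\qquad \sum_{i<k}y_i^k\ell_i(x)\le\langle c,x\rangle-v_k\quad\forall x\in P_1. \tag{2}$$

A *block* is a nonempty set $W$ of consecutive indices in $\{1,\dots,N\}$. Its *height* is $H(W)=v_{\max W}-v_{\min W}$. Put $K=3\Lambda^2$.

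**Lemma 3.1:** Let $|W|\ge K$. There are a block $W^\circ\subset W$ with $|W^\circ|\ge|W|/(2K)$, a number $\eta\in(0,H(W)]$ with $H(W^\circ)<2\eta$, and a power of two $D\in[1,1/\delta]$ with the following properties.

(i) Some $z\in\operatorname{conv}\{x^k:k\in W\}$ satisfies $\ell_i(z)\ge-2D\delta$ for all $i\in W$, and $\langle c,z\rangle\le v_k-\eta$ for all $k\in W^\circ$.

(ii) If $D>1$, some convex combination $F$ of the cuts of $W$ satisfies $F(x^k)\le-D\delta$ for all $k\in W^\circ$.

**Proof:** Split $W$ into $K$ blocks of size at least $|W|/(2K)$. For each such block $I$, the minimax theorem gives

$$d(I):=\min_{z\in\operatorname{conv}\{x^k:k\in I\}}\ \max_{i\in W}\,(-\ell_i(z))=\max_{F\in\operatorname{conv}\{\ell_i:i\in W\}}\ \min_{k\in I}\,(-F(x^k)).$$

Round $v_{\max I+1}-v_{\min I}\in[\gamma,1]$ and $\max\{1,d(I)/\delta\}\in[1,1/\delta]$ down to integer powers of two. At most $\Lambda^2$ pairs can result, so three blocks $I<I'<I''$ give the same pair $(\eta,D)$.

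Take $W^\circ=I''$. Let $z$ be the minimizer for $I$, and let $F$ be the maximizer for $I''$. The optimal value rises by at least η across $I'$, which gives the second inequality in (i) and $\eta\le H(W)$. The other claims follow from the rounding. □

When $D=1$ we set $F=0$. In both cases,

$$F(x^k)\le-(D-1)\delta\qquad\forall k\in W^\circ. \tag{3}$$

The next proof counts successive slabs, in the spirit of the eluder dimension of linear functions (Ref. 9).

**Lemma 3.2:** The block $W^\circ$ can be partitioned into $O(\Lambda D)$ blocks $w$ such that

$$H(w)\le\frac{\eta}{64n^2D},\qquad \sum_{i\in w,\ i<k}y_i^k\le\frac{\eta}{8D\delta}\quad\forall k\in w. \tag{4}$$

**Proof:** First split $W^\circ$ by optimal value into $O(D)$ blocks satisfying the height bound. Let $S$ be one of them, and put $s_1=\min S$. Given $s_r$, let $s_{r+1}$ be the least $k\in S$, if there is one, such that $y^k_{i_r}>\eta/(8nD\delta)$ for some $i_r\in[s_r,k)$. The blocks of $S$ that start at $s_1,s_2,\dots$ satisfy (4). It remains to count them.

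Put $\epsilon=1/(8n)$. By (2) and the height bound,

$$0\le\ell_{i_r}(x^k)\le\epsilon\delta\qquad(k\in S,\ k\ge s_{r+1}).$$

Let $C_r$ be the $\epsilon\delta$-neighborhood of $\operatorname{conv}\{x^k:k\in S,\ k\ge s_r\}$. On $C_{r+1}$, the cut $\ell_{i_r}$ takes values in $[-\epsilon\delta,2\epsilon\delta]$. At $x^{i_r}\in C_r$ its value is below $-\delta$.

Join $x^{i_r}$ to a largest section of $C_{r+1}$ by a level set of $\ell_{i_r}$. The resulting cone lies in $C_r$, so

$$\operatorname{vol}C_r\ge\frac{1-\epsilon}{3\epsilon n}\operatorname{vol}C_{r+1}\ge2\operatorname{vol}C_{r+1}.$$

Since $\delta^n\lesssim\operatorname{vol}C_r\lesssim1$, the set $S$ is split into $O(\Lambda)$ blocks. □

We now build a tree whose root, at depth 1, is $\{1,\dots,N\}$. A block with fewer than $K$ indices is a leaf. The children of any other block are given by Lemma 3.2. Along a path $W_1\supset W_2\supset\cdots$ from the root, let $\eta_r,D_r,z_r$ be the data of $W_r$.

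The point $z_r$ has a low objective value, and it satisfies all cuts older than $W_r$. The cuts of $W_{r+1}$ carry too little weight to exclude it. Hence the cuts in between must contribute to the optimal basis. This is a weighted form of an observation of Clarkson (Ref. 10), and it has the following geometric consequence.

**Theorem 3.1:** Let $W_1\supset\cdots\supset W_j$ be a path from the root, and let $1\le l<j$. Then $l\le n$, and there is a linear subspace $U$ of dimension $n-l$ such that

$$\operatorname{dist}(x^{k'}-x^{k''},U)\le\frac1{16n^2D_l\cdots D_{j-1}}\qquad\forall k',k''\in W_j. \tag{5}$$

**Proof:** Let $k=\min W_j$. For $r\le l$, put

$$G_r=\sum_{i\in W_r\setminus W_{r+1},\ i<k}y_i^k\ell_i,$$

so that $G_r(x^k)=0$.

Evaluate the sum in (2) at $z_r$. By Lemma 3.1(i), it is at most $-\eta_r$. Its terms with $i<\min W_r$ are nonnegative. By Lemma 3.1(i) and (4), the negative parts of its terms with $i\in W_{r+1}$ total at most $\eta_r/4$. Therefore

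$$G_r(z_r)+\sum_{q\ne r}|G_q(z_r)|\le-\eta_r/2 .$$

Moreover,

$$\eta_{r+1}\le H(W_{r+1})\le\eta_r/(64n^2D_r), \tag{6}$$

where the first inequality applies if $W_{r+1}$ is not a leaf. The $l\times l$ matrix $\Gamma=(G_q(z_r))$ is thus diagonally dominant by columns, with margin at least $\eta_l/2$. Hence

$$\|\Gamma\xi\|_1\ge(\eta_l/2)\|\xi\|_1\qquad\forall\xi\in R^l .$$

Since $\Gamma_{qr}=\langle\nabla G_q,z_r-x^k\rangle$, the gradients $\nabla G_q$ are linearly independent, and $l\le n$. Let $U$ be their orthogonal complement.

For $k'\in W_j$, the numbers $G_q(x^{k'})$ are nonnegative, and by (2) their sum is at most $H(W_j)$. Solve $\Gamma\xi=(G_q(x^{k'}))_q$. Then

$$x^{k'}-x^k-\sum_r\xi_r(z_r-x^k)\in U,\qquad \|\xi\|_1\le2H(W_j)/\eta_l .$$

The left side of (5) is therefore at most $4H(W_j)/\eta_l$. Repeated use of (6) finishes the proof. □

## 4 Upper Bounds

By Theorem 3.1, every leaf has depth $L+1$ for some $L\le n$. The leaves together therefore contain at least $N/(2K)^n$ indices.

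There are $O(\Lambda^n)$ possible sequences $(D_1,\dots,D_L)$ above a leaf. Fix the most frequent one. Keep only the leaves with this sequence, together with their ancestors. If $m$ leaves remain, then

$$N\lesssim\Lambda^{3n+2}m,\qquad m\lesssim\Lambda^nD_1\cdots D_L. \tag{7}$$

Thus a long run needs large values $D_j$. We show next that large values also limit $m$. For $j\le L+1$, define

$$\bar D_j=\max\{1,D_j,\dots,D_L\},\qquad l_j=\max\{l<j:\ D_l\cdots D_{j-1}\ge1/\delta\},$$

with $l_j=0$ if there is no such $l$. The sequence $l_j$ is nondecreasing. Put $E_l=\bar D_{j+1}$ for $l_j<l\le l_{j+1}$, and $E_l=1$ for $l_{L+1}<l\le L$.

The proof below labels a point and a cut by $x-\nabla\ell$. This device is familiar from the approximation of convex bodies (Refs. 11 and 12).

**Lemma 4.1:** We have $m\,\delta^{1+n/2}(E_1\cdots E_L)^{1/2}\lesssim1$.

**Proof:** *Subspaces.* To each remaining block $W$ of depth $j$ we attach a linear subspace $V_W$ of dimension $n-l_j$, contained in that of its parent, such that

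$$\operatorname{dist}(x^k-x^{k'},V_W)\le\frac{(j-1)\delta}{16n^2}\le\frac{\delta}{16n}\qquad\forall k,k'\in W. \tag{8}$$

If $l_j=0$, take $R^n$. Otherwise take $U$ from Theorem 3.1 with $l=l_j$, project it orthogonally into the parent's subspace, and enlarge the image to dimension $n-l_j$ if necessary. The parent's error and the error in (5) add, which proves (8).

*A merging inequality.* Let π be the orthogonal projection onto $V_W$. For an affine function ℓ and $p\in V_W$, put

$$Q_W(x,\ell,p)=-\ell(x)-\tfrac12|\pi(x-\nabla\ell)-p|^2 .$$

Suppressing $p$ and expanding the squares, we find

$$Q_W(x,\ell')+Q_W(x',\ell)-Q_W(x,\ell)-Q_W(x',\ell')=\langle(I-\pi)(x-x'),\nabla\ell-\nabla\ell'\rangle .$$

Suppose that $x,x'$ are iterates of $W$, that both gradients have norm at most $n$, and that $\ell(x')\ge0$. Then $Q_W(x',\ell)\le0$, and (8) gives

$$Q_W(x,\ell')\ge Q_W(x,\ell)+Q_W(x',\ell')-\delta/2. \tag{9}$$

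*The induction.* Let $m(W)$ count the remaining leaves contained in $W$. Working upward, we construct for each $W$ of depth $j$ a measurable function $\psi_W\ge0$ on $V_W$ with three properties.

(a) If $\psi_W(p)>0$, then $Q_W(x,\ell,p)\ge\psi_W(p)+\delta/2$ for some iterate $x$ of $W$ and some nonnegative combination ℓ of cuts of $W$ with total weight at most $L+2-j$. We call $(x,\ell)$ a *witness* for $p$.

(b) The positive values of $\psi_W$ are $\gtrsim\delta\bar D_j$.

(c) $\displaystyle\int_{V_W}\psi_W\gtrsim m(W)\,\delta^{1+(n-l_j)/2}\prod_{l>l_j}E_l^{1/2}$.

Only finitely many witnesses will occur, so they can be selected measurably. A zero-dimensional space has measure one.

For a leaf, choose $k\in W$. Let $\psi_W$ equal $\delta/4$ on the ball of radius $\sqrt{\delta/2}$ about $\pi(x^k-a_k)$, and zero elsewhere. The witness is $(x^k,\ell_k)$.

Now let $w$ be a remaining child of $W$. Write $p=p'+p''$, where $p'\in V_w$ and $p''$ lies in the orthogonal complement of $V_w$ in $V_W$. Let $\pi''$ project onto that complement. If $p'$ has the witness $(x,\ell)$, set

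$$\tilde\psi_w(p)=\tfrac12\psi_w(p')\quad\text{when}\quad|\pi''(x-\nabla\ell)-p''|^2\le\psi_w(p').$$

Set $\tilde\psi_w(p)=0$ in all other cases. Wherever $\tilde\psi_w(p)>0$, we have $Q_W(x,\ell,p)\ge\tilde\psi_w(p)+\delta/2$. By (b),

$$\int_{V_W}\tilde\psi_w\gtrsim(\delta\bar D_{j+1})^{(l_{j+1}-l_j)/2}\int_{V_w}\psi_w. \tag{10}$$

Let $\Psi=\sum_w\tilde\psi_w$, and fix $p$ with $\Psi(p)>0$. List the children that contribute at $p$ in their natural order. The cuts of an earlier child hold at the iterates of a later one, so (9) can be applied repeatedly. With $x$ from the first witness and ℓ from the last, it gives

$$Q_W(x,\ell,p)\ge\Psi(p)+\delta/2 .$$

Here $x$ is an iterate of $W^\circ$. For the function $F$ in (3),

$$Q_W(x,\ell+F,p-\pi\nabla F)=Q_W(x,\ell,p)-F(x).$$

We may therefore define $\psi_W(p-\pi\nabla F)=\Psi(p)+(D_j-1)\delta$ where $\Psi(p)>0$, and $\psi_W=0$ elsewhere. Property (a) follows from (3). Property (b) follows from $\bar D_j=\max\{D_j,\bar D_{j+1}\}$, and (c) follows from (10).

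At the root, (a) shows that $\psi_W\le n+1$ and that $\psi_W$ vanishes outside a ball of radius $O(1)$. Since $l_1=0$, property (c) proves the lemma. □

**Lemma 4.2:** We have $E_1\cdots E_L\ge\delta^{2+\ln n}D_1\cdots D_L$.

**Proof:** Write $D_l=\delta^{-\alpha_l}$ and $E_l=\delta^{-\alpha_l'}$, with exponents in $[0,1]$. Then

$$\sum_l(\alpha_l-\alpha_l')\le\int_0^1\#\{l:\alpha_l'\le s<\alpha_l\}\,ds .$$

Fix $s\in(0,1)$, and put $r=\lceil1/s\rceil$. Suppose that $l=i_0<i_1<\dots<i_r$ all satisfy $\alpha_i>s$. Then $D_l\cdots D_{i_r-1}\ge1/\delta$, so $l_{i_r}\ge l$. Hence $E_l\ge D_{i_r}$ and $\alpha_l'>s$.

Only the last $r$ indices with $\alpha_l>s$ can therefore be counted by the integrand. The integral is at most

$$1+\int_0^1\min\{n,1/s\}\,ds=2+\ln n. \qquad\square$$

**Theorem 4.1:** Under (1), every run with gain γ has length

$$N\lesssim\Lambda^{4n+2}\,\delta^{-(n+4+\ln n)/3}.$$

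**Proof:** Square the inequality of Lemma 4.1. Lemma 4.2 and the second part of (7) give

$$1\gtrsim m^2\delta^{n+2}E_1\cdots E_L\gtrsim m^3\Lambda^{-n}\delta^{n+4+\ln n}.$$

Now apply the first part of (7). □

By Theorem 2.1, under (A1)–(A5) we may replace Λ by $\log(2/(\delta\bar\delta))$.

For small $n$, a different count gives a better exponent. Its first step needs no assumption on the gain.

**Lemma 4.3:** Let $n\ge3$ and $0<\Delta\le1$. In any run satisfying (1), consider disjoint blocks, each containing indices $i,k$ with $\ell_i(x^k)\le-\Delta$. There are $O(\Delta^{-n/2})$ such blocks.

**Proof:** Let Π project orthogonally onto $c^\perp$. Classify the blocks by the least $s\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $s\ge|\Pi a_i|$, so that $s\le2$. For one class, define

$$\Phi_k(p)=\min_{x\in P_k}\Big[\langle c,x\rangle+\frac s2|\Pi x-p|^2\Big],\qquad p\in c^\perp,\ |p|\le3 .$$

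These functions are $O(1)$ and nondecreasing in $k$.

Take $i,k$ from a block of the class; necessarily $i\ge k$. Let $x\in P_{i+1}$, $u=x-x^k$, and $\theta\in[1/2,1]$. Since $\langle c,u\rangle\ge0$ and $\langle a_i,u\rangle\ge\Delta$,

$$\langle c,u\rangle\ge\theta\langle a_i,c\rangle\langle c,u\rangle\ge\Delta/2-\theta\langle\Pi a_i,\Pi u\rangle .$$

Completing the square gives

$$\Phi_{i+1}(p)-\Phi_k(p)\ge\frac\Delta2-\frac s2\,\big|\Pi x^k-\theta\,\Pi a_i/s-p\big|^2 .$$

The increase is thus at least $\Delta/4$ within distance $\sqrt{\Delta/(2s)}$ of a segment. This segment has length at least $1/4$ unless $s=\Delta$. In either case the neighborhood has volume $\gtrsim(\Delta/s)^{(n-2)/2}$.

Integration shows that the class has $O(\Delta^{-n/2}s^{(n-2)/2})$ blocks. Summing over $s$ proves the lemma. □

**Theorem 4.2:** Under (1), if $n\ge3$, every run with gain γ has length $N\lesssim\Lambda^{4n+2}\delta^{-\beta_n}$.

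**Proof:** Let $A_j$ count the remaining blocks of depth $j$, so that $A_1=1$ and $A_{L+1}=m$. For $j\le L$, Lemma 4.3 applies to these blocks with $\Delta=D_j\delta$. Indeed, use Lemma 3.1(ii) if $D_j>1$, and take $i=k$ otherwise. Thus $D_j\lesssim\delta^{-1}A_j^{-2/n}$. By Lemma 3.2,

$$A_{j+1}\lesssim\Lambda D_jA_j\lesssim\Lambda\delta^{-1}A_j^{1-2/n}.$$

Since $\sum_{i=0}^{n-1}(1-2/n)^i=\beta_n$, we get $m\lesssim\Lambda^n\delta^{-\beta_n}$. Now apply (7). □

## 5 Slow Runs

The construction raises a nearly horizontal cut about $1/\delta$ times. Each time, a slight tilt makes the scheme carry out a slow run of one dimension less, using cuts that remove only a small cap of a ball. These cuts recede as the objective rises, so that each cap can later be used again. Nesting by slight tilts goes back to Klee and Minty (Ref. 13). We first describe the cuts without the tilts.

A *δ-tree* in $R^d$ is a finite ordered rooted tree with at most $d-1$ levels below the root. Each nonroot node ν carries an affine function $\lambda_\nu$ and a point $w_\nu$. The nonroot nodes are listed in depth-first order, parents before children, and the following conditions hold.

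- (T1) $\lambda_\nu(w_\nu)\le-\delta$.
- (T2) $\lambda_\mu(w_\nu)=0$ if μ is a proper ancestor of ν, and $\lambda_\mu(w_\nu)\ge\delta$ for every other μ listed before ν.
- (T3) The functions of siblings have the same gradient.

**Lemma 5.1:** For each $d\ge2$ there are constants $c_d>0$ and $U_d\ge1$ such that, for all $\delta\in(0,1]$, some δ-tree in $R^d$ has at least $c_d\delta^{-(d+1)/3}$ nonroot nodes. In coordinates $(y,s)\in R^{d-1}\times R$, its data satisfy

$$\lambda_\nu(y,s)=s-b_\nu-\langle u_\nu,y\rangle,\qquad |b_\nu|,\ |u_\nu|,\ |w_\nu|\le U_d,$$

with $u_\nu=0$ for the children of the root.

**Proof:** In any dimension, the functions $s-2i\delta$ and points $(0,(2i-1)\delta)$, $1\le i\le\lceil1/\delta\rceil$, form a one-level δ-tree. This settles $d=2$. It also settles any range of δ bounded away from zero.

Assume the lemma for $d$, and write $U=U_d$. Put $\rho=\kappa\delta^{2/(d+1)}$, where $\kappa>0$ is fixed below. We may assume that δ is small enough that $\delta\le\rho$ and $8U\sqrt\rho\le1$.

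Choose $M\gtrsim\rho^{-(d-1)/2}$ unit vectors in $R^d$ with mutual distances at least $8U\sqrt\rho$. Since $M\delta\gtrsim\kappa^{-(d+1)/2}\rho$, a small κ depending only on $d$ ensures that

$$M\delta\ge3U^2\rho. \tag{11}$$

Use coordinates $(z,h)\in R^d\times R$, and start with the one-level tree whose functions are $h-2i\delta$. Assign the $M$ vectors cyclically to its nodes. For each vector $e$, fix a linear isometry $J_e:R^{d-1}\to e^\perp$.

Below node $i$, with vector $e$, attach a copy of the $(\delta/\rho)$-tree in $R^d$, identifying its root with node $i$. In this copy, replace each function $\lambda=s-b-\langle u,y\rangle$ and each point $w=(y,s)$ by

$$\hat\lambda(z,h)=h-2i\delta+1-\rho b-\langle e+\sqrt\rho\,J_eu,\ z\rangle,$$

$$\hat w=\big((1-\rho s)e+\sqrt\rho\,J_ey,\ 2i\delta\big).$$

Within one copy, $\hat\lambda(\hat w)=\rho\lambda(w)$ for every function and every point, so (T1)–(T3) are inherited. The function $h-2i\delta$ vanishes at the points of copy $i$, and it is at least δ at all later points.

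It remains to test a function $\hat\lambda$ of copy $i$ at the points with index $i'>i$. At $(0,(2i'-1)\delta)$ its value is at least $\delta+1-\rho U\ge\delta$.

If copy $i'$ uses the same vector, then $i'-i\ge M$. Since $|\lambda(w)|\le3U^2$, inequality (11) gives

$$\hat\lambda(\hat w)\ge2M\delta-3U^2\rho\ge\delta .$$

If copy $i'$ uses another vector $e'$, put $r=|e-e'|\ge8U\sqrt\rho$. Then

$$\langle e,e'\rangle=1-r^2/2,\qquad|\langle e,J_{e'}y\rangle|\le Ur,\qquad|\langle J_eu,e'\rangle|\le Ur .$$

Consequently,

$$\hat\lambda(\hat w)\ge2\delta+r^2/2-3Ur\sqrt\rho-3U^2\rho\ge\delta .$$

The new data have the required form and are bounded in terms of $U$. The number of nodes is

$$\gtrsim\delta^{-1}(\rho/\delta)^{(d+1)/3}\gtrsim\delta^{-(d+2)/3}. \qquad\square$$

**Theorem 5.1:** For each $n\ge2$ there is a problem (LSIP), whose feasible domain is a Euclidean ball, with the following property. For every sufficiently small δ, it has a run of length $N\gtrsim\delta^{-(n+1)/3}$ that satisfies (1), and all of whose linear programs satisfy (A1)–(A5) with $\bar\delta=\delta^{2n^3+1}$.

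**Proof:** *The problem.* With $U=U_n$, put

$$c=\frac{(1,\dots,1)}{\sqrt n},\qquad x^\circ=\frac{(1,\dots,1)}{4n},\qquad r=\frac1{8n(2U+1)},\qquad\sigma=\frac r{2(1+U)} .$$

Let $T=\{(a,b):|a|\le1,\ \sigma\le b\le1\}$, with constraints $\langle a,x-x^\circ\rangle+b\ge0$. The feasible domain is the ball of radius σ about $x^\circ$.

Take a $(2\delta/\sigma)$-tree from Lemma 5.1, and keep only its first $N$ nodes, with $N$ of order $\delta^{-(n+1)/3}$. Transport it by a similarity of ratio $r$ that sends $(0,U+1)$ to $x^\circ$ and the last coordinate direction to $c$. Multiply its functions by σ. The result is a $2\delta$-tree with

$$|w_\nu-x^\circ|\le\frac1{8n},\qquad|\nabla\lambda_\nu|\le\frac12,\qquad\sigma\le\lambda_\nu(x^\circ)\le1 .$$

The common gradient of the children of the root is a positive multiple of $c$.

Let $\epsilon=\delta^n$. Let $p_\nu^+$ be the common gradient of the children of ν, or zero if ν is a leaf. Define

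$$\ell_\nu(x)=\lambda_\nu(x)+\langle\zeta_\nu-\epsilon p_\nu^+,\ x-x^\circ\rangle,\qquad t_1=\Big(-\frac c2+\zeta_0,\ \frac1{8\sqrt n}\Big),$$

where the vectors ζ have norm at most $\epsilon^n$ and are chosen below. For small δ, all these constraints belong to $T$. The polytope $P_1$ is a small perturbation of $\{x\ge0:\sum_jx_j\le1/2\}$. It has diameter less than 1 and contains the ball of radius $1/(5n)$ about $x^\circ$.

*Admissibility of the cuts.* Add the cuts $\ell_\nu$ in depth-first order. Suppose that ν is next, and let $x$ be any current optimal solution. Let $\nu_1,\dots,\nu_j=\nu$ be the path to ν, omitting the root. Put $p_i=\nabla\lambda_{\nu_i}$, and recall that $j\le n-1$.

The matrix with entries

$$\langle p_i,w_{\nu_l}-w_\nu\rangle=\lambda_{\nu_i}(w_{\nu_l}),\qquad i,l<j,$$

is triangular. Its entries are bounded by 1 in absolute value, and its diagonal entries are at most $-2\delta$. Its inverse therefore has norm $O(\delta^{-(n-2)})$. This remains true when $p_i$ is replaced by $\nabla\ell_{\nu_i}=p_i+O(\epsilon)$.

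Since $\ell_{\nu_i}(w_\nu)=O(\epsilon)$, there is a point $\tilde w=w_\nu+O(\delta^2)$ with $\ell_{\nu_i}(\tilde w)=0$ for all $i<j$. It lies in $P_1$, and by (T2) it satisfies all other earlier cuts. Hence $\langle p_1,x-\tilde w\rangle\le0$.

The tilts telescope:

$$p_1=\sum_{i<j}\epsilon^{i-1}\nabla\ell_{\nu_i}+\epsilon^{j-1}p_j+O(\epsilon^n).$$

It follows that

$$0\ge\sum_{i<j}\epsilon^{i-1}\ell_{\nu_i}(x)+\epsilon^{j-1}\langle p_j,x-\tilde w\rangle-O(\epsilon^n).$$

The sum is nonnegative, so $\langle p_j,x-\tilde w\rangle\le O(\epsilon)$. By (T1),

$$\ell_\nu(x)\le-2\delta+O(\delta^2)<-\delta .$$

Thus Step 3 may select $\ell_\nu$.

*Nondegeneracy.* Start a list with the coordinate vectors and $c$. Any $n$ of these have determinant at least $1/\sqrt n$ in absolute value. Choose the vectors ζ one at a time, appending each resulting constraint gradient to the list.

We require each new gradient to be at distance at least $\tau=\delta^{2n^2}$ from every hyperplane spanned by earlier vectors. There are $O(\delta^{-n(n-1)})$ such hyperplanes. Each excludes a fraction $O(\tau/\epsilon^n)=O(\delta^{n^2})$ of the available ball, so the requirement can be met.

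By avoiding a further null set, we also ensure that no $n+1$ constraint hyperplanes, including the coordinate hyperplanes, have a common point. This is possible because every constraint is strictly satisfied at $x^\circ$.

Any $n$ listed vectors now have determinant between $\tau^n/\sqrt n$ and 1 in absolute value. By Cramer's rule, every basic variable of a basic dual solution is at least $\tau^n/\sqrt n>\bar\delta$ in absolute value. Each primal optimum is therefore unique, and it has exactly $n$ active constraints. This gives (A2)–(A4). The determinant in (A5) equals, up to sign, that of the $n$ active gradients. □

By Theorem 2.1, these runs have gain $\delta^q$ for some $q$ depending only on $n$. Together with Theorems 4.1 and 4.2, this proves the second row of the table.

For the first row, Lemma 4.3 applied to single indices gives $N\lesssim\delta^{-n/2}$. To attain this order, take $\gtrsim\delta^{-(n-2)/2}$ unit vectors $e\in R^{n-1}$ with mutual distances at least $2\sqrt\delta$. For $i=1,\dots,\lceil1/\delta\rceil$, add the cut $h-2i\delta$, followed by all the cuts

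$$h-2i\delta+1-\delta-\langle e,z\rangle .$$

Each of the latter equals $-\delta$ at $(e,2i\delta)$. That point satisfies all earlier cuts and minimizes $h$ subject to them, so Step 2 may return it. Rescaling as in Theorem 5.1 gives a run of length $\gtrsim\delta^{-n/2}$. Theorem 4.2 shows that no perturbation with polynomially small gain can preserve this order.

## 6 Concluding Remarks

For bounded problems, requiring each cut to raise the optimal value by a fixed high power of δ lowers the worst-case exponent of the relaxed scheme from $n/2$ to $n/3+O(\log n)$. The improvement is strict for every $n\ge3$. In terms of Ref. 3, the constant $\bar\delta$ enters the iteration bound only through its logarithm. The lower bound concerns an adversarial choice in Step 3 and an index set of dimension $n+1$. It does not apply to any particular search rule.

We have not determined the exact exponent. For $n=3$ it lies between $4/3$ and $13/9$. In general, the term $\ln n$ arises only in Lemma 4.2, and we do not know whether it is needed. We also do not know whether the leading term $n/3$ survives under (A1) and (A2) alone, when the gain may be exponentially small.
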